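# A Cameron–Martin Inequality for Bayesian Kernel Models with Conditionally Gaussian Lévy Priors

Claude

*Autonomous unpublished manuscript*

### Abstract

A Bayesian kernel model generates a random function by integrating a kernel against a random measure. When the measure is Gaussian, the Cameron–Martin theorem turns approximation in a reproducing kernel Hilbert space (RKHS) into prior mass, and hence into rates of convergence. We prove a replacement for every conditionally Gaussian (type G) Lévy random measure, a class that includes all symmetric stable ones. Up to numerical constants in the radius and the exponent, moving a ball from the origin to the image of a density $\gamma$ costs at most the centered small ball exponent plus $1+\int\psi^*(\gamma)$, where $\psi^*$ is the Legendre transform of the Lévy exponent. This holds for every bounded kernel in every separable Banach space carrying the prior. For a non-atomic base measure, the Orlicz space of $\psi^*$ is exactly the space of signed measures admitting such a bound uniformly over Mercer kernels.

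For stable priors of index $1\le\alpha<2$, the cost of enlarging shift and radius together is only logarithmic. Consequently, for every Mercer kernel with polynomially decaying eigenvalues, the untuned stable model based on the design distribution learns the RKHS at the minimax rate up to a logarithm. All rates refer to tempered posteriors and to time-averaged predictions of the ordinary posterior.

**Keywords:** Bayesian kernel model, Lévy random measure, stable process, Cameron–Martin theorem, small ball probability, Orlicz space

## 1. Introduction

The link between Gaussian priors and quadratic penalties goes back at least to Kimeldorf and Wahba (1970), and it underlies the modern theory of Gaussian process inference. Let $\Pi$ be a centered Gaussian prior on a Banach space, with RKHS $\mathbb H$ and small ball exponent

$$\varphi(\varepsilon)=-\log\Pi(\|f\|\le\varepsilon).$$

The Cameron–Martin theorem implies

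$$-\log\Pi(\|f-h\|\le\varepsilon)\le\varphi(\varepsilon)+\tfrac12\|h\|_{\mathbb H}^2. \tag{1}$$

Once $\varphi$ is known, bounding the prior mass near any target is therefore a deterministic approximation problem. This is the starting point of van der Vaart and van Zanten (2008).

Pillai, Wu, Liang, Mukherjee and Wolpert (2007) sought a function space foundation for the wider class of *Bayesian kernel models*

$$f(x)=\int K(x,u)\,Z(du), \tag{2}$$

in which $Z$ is a Lévy random measure. They showed that the operator $\mathcal L_K\gamma=\int K(\cdot,u)\gamma(du)$ maps the signed measures onto a dense subspace of the RKHS $\mathcal H_K$. They asked how this could be used to prove consistency, to match priors with function classes, and to compare process priors. Density cannot settle these matters, since it does not depend on the law of $Z$. The quantitative question is:

> For which signed measures $\gamma$ does the prior (2) put nearly as much mass around $\mathcal L_K\gamma$ as around zero, whatever the kernel, and what replaces the RKHS norm in (1)?

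The proof of (1) gives no guidance. A pure jump Lévy process becomes singular to itself when a drift is added (Sato, 1999, Section 33), and a stable process has no exponential moments. The answer turns out to be the Legendre transform $\psi^*$ of the exponent $\psi$ in the *characteristic function* of $Z$.

**Theorem 1** *Let $Z$ be a Lévy random measure of type G, with exponent $\psi$ and base probability measure $\mu$.*

*(a) There is a numerical constant $C$ such that, for every bounded kernel whose prior is defined on a separable Banach space as in Section 2.1, every $\gamma\in L^1(\mu)$ and every $\varepsilon>0$,*

$$-\log\Pi\big(\|f-\mathcal L_K\gamma\|\le C\varepsilon\big)\le C\Big(1+\varphi(\varepsilon)+\int\psi^*(\gamma)\,d\mu\Big).$$

*(b) Let $\mu$ be non-atomic on a compact metric space, and let $\gamma$ be a finite signed measure. There is an $A<\infty$ such that, in the supremum norm,*

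$$-\log\Pi\big(\|f-\mathcal L_K\gamma\|\le A\varepsilon\big)\le A\big(1+\varphi(\varepsilon)\big) \tag{3}$$

*for all Mercer kernels and all $\varepsilon>0$ if and only if $\gamma$ has a $\mu$-density with $\int\psi^*(c\gamma)\,d\mu<\infty$ for some $c>0$.*

For Gaussian $Z$, part (a) is (1) up to constants. For the symmetric $\alpha$-stable measure with $1\le\alpha<2$, the space in part (b) is $L^{\alpha/(\alpha-1)}(\mu)$. Part (a) requires no smoothness of the kernel, no geometric property of the norm and no regularity of $\varphi$.

### 1.1 Overview

Section 2 gives the precise form of Theorem 1, and Section 3 illustrates it. Section 4 proves a stronger inequality for stable priors and applies it to the RKHS of an arbitrary Mercer kernel. Section 5 derives rates for regression and classification, and Section 6 lists what remains open. Proofs are in Appendix A.

**Remark 2** *The closest result we know is that of Shmileva (2008), who estimated shifted balls for stable Lévy motion in the supremum norm, building on Aurzada and Dereich (2009). Those arguments use the independent increments of that process. Li and Linde (2004) and Aurzada et al. (2009) treat general stable vectors, but centered balls. Deng and Schilling (2015) obtain quasi-invariance of subordinate Brownian motion under shifts that depend on the subordinator. In statistics, Agapiou et al. (2021) extend the Gaussian theory to $p$-exponential series priors, and Agapiou and Castillo (2024) show that heavy tails yield adaptation. Both use independent coefficients in a basis. Wolpert et al. (2011) study the regularity of Lévy kernel expansions, and Naulet and Barat (2018) obtain rates for symmetric gamma mixtures of particular kernel families.*

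**Remark 3** *Our proofs borrow several ideas. Comparing a stable operator with a random Gaussian one is due to Marcus and Pisier (1984) and Li and Linde (2004). Lemma 18 uses the ghost sample of Vapnik and Chervonenkis (1971), in the spirit of the small-ball method (Mendelson, 2015). Proposition 4 is a dimension-free relative of the floating body inclusion of Guédon et al. (2022). Up to constants, Lemma 17 follows from Kuelbs and Li (1993) and Artstein et al. (2004); see also Mourtada (2026). Lemma 19 is the partial coloring method of Gluskin (1989) and Giannopoulos (1997).*

## 2. Characterizing the Shifts of the Kernel Model

### 2.1 Properties of the Prior

Let $(\mathcal U,\mu)$ be a standard Borel probability space. Fix $b\ge0$ and a measure $\nu$ on $(0,\infty)$ with $\int(1\wedge s)\,\nu(ds)<\infty$. Let $\eta=\{(s_j,u_j)\}$ be a Poisson process with intensity $\nu\otimes\mu$, and define the finite random measure

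$$S=b\mu+\sum_j s_j\delta_{u_j}.$$

Given $S$, let $Z$ be Gaussian white noise with variance measure $S$. Then $Z$ is a Lévy random measure of *type G* (Rosiński, 1991). For bounded $v$,

$$\mathbb E\,e^{i\int v\,dZ}=e^{-\int\psi(v)\,d\mu},\qquad \psi(t)=\frac{bt^2}{2}+\int\big(1-e^{-st^2/2}\big)\,\nu(ds).$$

Gaussian, symmetric stable, symmetric gamma and symmetric normal inverse Gaussian measures are all of this form.

Let $\mathcal E$ be a separable Banach space with closed unit ball $B$ and dual unit ball $B^*$. A *bounded kernel* is a bounded measurable map $u\mapsto K_u\in\mathcal E$. For $\gamma\in L^1(\mu)$ and $\xi\in\mathcal E^*$ put

$$\mathcal L_K\gamma=\int K_u\,\gamma(u)\,\mu(du),\qquad |\xi|_S^2=\int\xi(K_u)^2\,S(du),\qquad v_j=\sqrt{s_j}\,K_{u_j}.$$

We assume that the prior is defined on $\mathcal E$ in the following sense: for almost every $S$ there is a centered Gaussian measure $\Pi_S$ on $\mathcal E$ under which each $\xi$ has variance $|\xi|_S^2$. The law of (2) is then $\Pi=\mathbb E\,\Pi_S$. When $b=0$, $\Pi_S$ is the law of $\sum_jg_jv_j$. Throughout, the $g_j$ are independent standard normal variables.

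The assumption is automatic when $\mathcal E$ is a Hilbert space, since the covariance has finite trace. It therefore also holds in $C(\mathcal X)$ for a Mercer (continuous, positive semi-definite) kernel on a compact metric space $\mathcal X$, because $\mathcal H_K$ embeds in $C(\mathcal X)$.

We use three facts about a centered Gaussian vector $Y$ with RKHS $\mathbb H$ (Bogachev, 1998).

- **(G1)** Decreasing the covariance does not decrease the probability of a centered ball. Moving the ball off center does not increase its probability.
- **(G2)** For symmetric Borel $Q$ and $h\in\mathbb H$, $\ \mathbb P(Y\in Q+h)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\mathbb P(Y\in Q)$.
- **(G3)** The unit ball of $\mathbb H$ is compact, with support function $\xi\mapsto(\mathbb E\,\xi(Y)^2)^{1/2}$.

Write $H_S$ for the unit ball of the RKHS of $\Pi_S$.

### 2.2 Shifts and the Legendre Transform

Define

$$\Psi(\xi)=\int\psi(\xi(K_u))\,\mu(du),\qquad \Psi^*(h)=\sup_{\xi\in\mathcal E^*}\{\xi(h)-\Psi(\xi)\},\qquad\psi^*(y)=\sup_{t\in\mathbb R}\{ty-\psi(t)\}.$$

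The characteristic functional of $\Pi$ is $e^{-\Psi}$, so $\Psi^*$ depends only on the prior. Integrating the inequality $ty\le\psi(t)+\psi^*(y)$ gives

$$\Psi^*(\mathcal L_K\gamma)\le\int\psi^*(\gamma)\,d\mu. \tag{4}$$

A fixed function need not belong to the random RKHS of $\Pi_S$. The central observation is that an entire sublevel set of $\Psi^*$ nevertheless lies close to a ball of that RKHS, on an event of sufficient probability.

**Proposition 4** *Let $k\ge1+\varphi(\varepsilon)$ and $C_0=3202$. With probability at least $e^{-2k}$, both $\Pi_S(\varepsilon B)\ge e^{-k}$ and*

$$\{h\in\mathcal E:\Psi^*(h)\le k\}\subset C_0\big(\varepsilon B+\sqrt k\,H_S\big).$$

**Theorem 5** *There is a numerical constant $C$ such that, if $k\ge1+\varphi(\varepsilon)$ and $\Psi^*(h)\le k$, then*

$$\Pi\big(\|f-ah\|\le Ca\varepsilon\big)\ge e^{-Ca^2k}\qquad\text{for all }a\ge1.$$

Theorem 1(a) follows from (4) with $a=1$. The term $\varphi$ cannot be avoided: if $\Psi^*(h)\le1+\varphi(\varepsilon)$, then (G1) and Theorem 5 give

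$$\varphi(C\varepsilon)\le-\log\Pi(\|f-h\|\le C\varepsilon)\le C\big(1+\varphi(\varepsilon)\big).$$

We next show that no larger space of measures would do.

**Definition 6** *Let $\mathcal U=\mathcal X$ be a compact metric space. A finite signed Borel measure $\gamma$ is admissible for $Z$ if, for some $A<\infty$, inequality (3) holds in $C(\mathcal X)$ for every Mercer kernel and every $\varepsilon>0$.*

**Theorem 7** *If $\mu$ is non-atomic, the admissible measures are exactly those with a density in the Orlicz space*

$$L^{\psi^*}(\mu)=\Big\{\gamma:\int\psi^*(c\gamma)\,d\mu<\infty\text{ for some }c>0\Big\}.$$

This is Theorem 1(b). For the usual priors it reads as follows.

| Random measure | $\psi(t)$ | Admissible densities |
|---|---|---|
| Gaussian | $t^2/2$ | $L^2$ |
| stable, $1<\alpha<2$ | $\lvert t\rvert^\alpha$ | $L^{\alpha/(\alpha-1)}$ |
| Cauchy | $\lvert t\rvert$ | $L^\infty$ |
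| normal inverse Gaussian | $\sqrt{1+t^2}-1$ | $L^\infty$ |
| stable with $\alpha<1$; symmetric gamma | $\lvert t\rvert^\alpha$; $\log(1+t^2)$ | $\{0\}$ |

For the priors in the last row, any bound on the cost of a nonzero shift must use further information about the kernel.

## 3. Two Examples

**Example 1 (Spline penalties)** Let $\mu$ be Lebesgue measure on $[0,1]$ and $K(x,u)=x\wedge u-xu$. Then $h=\mathcal L_K\gamma$ solves $h''=-\gamma$ with $h(0)=h(1)=0$, so the penalty in Theorem 1 is $\int_0^1\psi^*(h'')$.

The Gaussian measure gives the cubic spline penalty $\frac12\int(h'')^2$. The stable measure of index $3/2$ gives $\frac4{27}\int|h''|^3$. The Cauchy measure gives the hard constraint $|h''|\le1$. The normal inverse Gaussian measure gives $\int\big(1-\sqrt{1-(h'')^2}\big)$ under the same constraint.

**Example 2 (The power is optimal)** Let $\psi(t)=|t|^\alpha$ with $1<\alpha<2$, and put $p=\alpha/(\alpha-1)$. When $\varphi(1)\le1$, Theorem 1 bounds the cost of the constant density $\gamma\equiv R$ by $C(1+R^p)$. We show that this order is attained, whichever constant $A$ is allowed in the radius.

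Cut $[0,1]$ into $N$ equal cells, and on the $j$th cell let $K_u$ be the $j$th coordinate vector of $\mathbb R^N$. Then $f=N^{-1/\alpha}(z_1,\dots,z_N)$ with independent standard stable $z_j$, and every coordinate of $\mathcal L_K\gamma$ equals $R/N$.

Since $\mathbb P(|z_1|>y)\le cy^{-\alpha}$, the $j$th largest $|f_i|$ exceeds $tj^{-1/\alpha}$ with probability at most

$$\binom Nj\Big(\frac{cj}{t^\alpha N}\Big)^j\le\Big(\frac{ec}{t^\alpha}\Big)^j.$$

Fix $t$ so that these bounds sum to at most $1/2$, and use the norm

$$\|y\|=\frac1{tp}\max_{J\ne\emptyset}|J|^{-1/p}\sum_{j\in J}|y_j|.$$

Because $\sum_{j\le m}j^{-1/\alpha}\le pm^{1/p}$, we have $\varphi(1)\le\log2$ for every $N$.

Now let $R=aN^{1/p}$. The event $\|f-\mathcal L_K\gamma\|\le A$ forces $N^{-1}\sum_j|z_j-a|\le Atp$, so at least half of the $z_j$ are at least $a-2Atp$. Choose $a$ so that $\mathbb P(z_1\ge a-2Atp)\le e^{-2}/4$. The event then has probability at most $2^N(e^{-2}/4)^{N/2}=\exp\{-(R/a)^p\}$.

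## 4. Stable Kernel Models

In this section $\psi(t)=|t|^\alpha$ and $p=\alpha/(\alpha-1)$, with $p=\infty$ when $\alpha=1$. By (4), $\Psi^*(\mathcal L_K\gamma)\le k$ whenever $\|\gamma\|_p\le k^{1/p}$.

### 4.1 Large Shifts

The factor $a^2$ in Theorem 5 is what a Gaussian prior pays. A stable prior can build the shift from $O(k)$ atoms, and then pays only a logarithm for each.

**Theorem 8** *Let $1\le\alpha<2$. There is a constant $C$, depending only on $\alpha$, such that if $k\ge1+\varphi(\varepsilon)$ and $\Psi^*(h)\le k$, then*

$$\Pi\big(\|f-ah\|\le Ca\varepsilon\big)\ge e^{-Ck\log(2a)}\qquad\text{for all }a\ge1.$$

### 4.2 Prior Mass on the RKHS

In a Hilbert norm, $\varphi$ can be bounded by a known Fourier argument (compare Li and Linde, 2004). Let $(e_i)$ be an orthonormal basis of $\mathcal E$, and define the Gaussian process $G(u)=\sum_ig_i\langle e_i,K_u\rangle$.

**Proposition 9** *Let $\mathcal E$ be a Hilbert space, $1\le\alpha\le2$ and $k\ge1$. If $\mathbb P(\|G\|_{L^\alpha(\mu)}\le\delta)\ge e^{-k}$, then $\varphi(3\delta k^{1/2-1/\alpha})\le3k$.*

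Now let $K$ be a Mercer kernel with $K(u,u)\le\kappa^2$. Let $\lambda_j>0$ and $e_j$ be the eigenvalues and orthonormal eigenfunctions of $\mathcal L_K$ on $L^2(\mu)$. Define

$$d(\lambda)=1+\sum_j\log\Big(1+\frac{\lambda_j^2}{\lambda^2}\Big),\qquad \mathcal W_r=\Big\{\sum_j\lambda_j^rc_je_j:\ \sum_jc_j^2\le1\Big\}.$$

The number $d(\lambda)$ is an effective dimension. The class $\mathcal W_{1/2}$ is the unit ball of $\mathcal H_K$, viewed in $L^2(\mu)$, and smaller $r$ gives rougher functions.

**Theorem 10** *Let $1\le\alpha<2$. There is a constant $C$, depending only on $\alpha$ and $\kappa$, such that for all $0<r\le1/2$, $f_0\in\mathcal W_r$ and $0<\lambda\le1$,*

$$-\log\Pi\big(\|f-f_0\|_{L^2(\mu)}\le C\lambda^r\big)\le C\,d(\lambda)\log(2/\lambda).$$

Nothing is assumed about the eigenfunctions, and the prior is specified without knowing the spectrum.

**Remark 11** *The theorem fails at $\alpha=2$. There $\langle f,e_j\rangle$ is normal with variance $2\lambda_j^2$. The ball of radius $\varepsilon=\sqrt{\lambda_j}/2$ around $\sqrt{\lambda_j}\,e_j\in\mathcal W_{1/2}$ therefore has mass at most $\exp\{-1/(64\varepsilon^2)\}$, however fast the eigenvalues decay. For $\alpha<2$ and $\lambda_j=O(j^{-\beta})$ with $\beta>1$, Theorem 10 gives the smaller exponent $O(\varepsilon^{-2/\beta}\log(1/\varepsilon))$.*

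## 5. Posterior Inference

Let $(x_i,y_i)$, $i\le n$, be independent with $x_i\sim\rho$, and take $\mathcal E=L^2(\rho)$, assumed separable. We consider regression, $y_i\mid x_i\sim N(f(x_i),\sigma^2)$ with $\sigma$ known, and probit classification, $\mathbb P(y_i=1\mid x_i)=\Phi(f(x_i))$.

Write $P_f$ for the law of one observation, $p_f$ for its density and $f_0$ for the true function. For $0<\theta<1$, the tempered posterior is

$$\Pi_{n,\theta}(df)\propto\prod_{i\le n}p_f(x_i,y_i)^\theta\,\Pi(df).$$

In regression it is the ordinary posterior computed with the working variance $\sigma^2/\theta$. Let $\hat P_i$ be the predictive distribution of the ordinary posterior after $i$ observations, and let $d_H^2(P_f,P_{f'})=\int(\sqrt{p_f}-\sqrt{p_{f'}})^2$.

**Definition 12** *A prior learns $f_0$ at rate $\varepsilon_n$ if, for every fixed $\theta\in(0,1)$,*

$$\mathbb E\int d_H^2(P_f,P_{f_0})\,\Pi_{n,\theta}(df)=O(\varepsilon_n^2)\qquad\text{and}\qquad\frac1n\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(P_{f_0},\hat P_i)=O(\varepsilon_n^2).$$

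In regression, $d_H^2$ is comparable to $\int1\wedge(f-f_0)^2\,d\rho$. The following principle is due to Barron (1999) and Zhang (2006); see also Bhattacharya et al. (2019).

**Proposition 13** *If $\Pi(\|f-f_0\|\le A\varepsilon_n)\ge e^{-An\varepsilon_n^2}$, then $\Pi$ learns $f_0$ at rate $\varepsilon_n$, with constants depending only on $A$, $\theta$ and $\sigma$.*

### 5.1 A General Rate Equation

Theorem 1(a) now yields the counterpart of the equation of van der Vaart and van Zanten (2008).

**Corollary 14** *A type G kernel model with a bounded kernel learns $f_0$ at any rate $\varepsilon_n$ satisfying*

$$1+\varphi(\varepsilon_n)+\inf\Big\{\int\psi^*(\gamma)\,d\mu:\ \|\mathcal L_K\gamma-f_0\|\le\varepsilon_n\Big\}\le n\varepsilon_n^2.$$

### 5.2 Rates for Stable Models

Theorem 10 and Proposition 13 give the next statement.

**Corollary 15** *Let $K$ be a Mercer kernel, $\mu=\rho$, $1\le\alpha<2$ and $0<r\le1/2$. The $\alpha$-stable kernel model learns $f_0$, uniformly over $\mathcal W_r$, at the rate given by*

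$$\varepsilon_n^2=\inf_{0<\lambda\le1}\Big\{\lambda^{2r}+\frac{d(\lambda)\log(2/\lambda)}n\Big\}.$$

If $\lambda_j=O(j^{-\beta})$ with $\beta>1$, comparison with an integral gives $d(\lambda)=O(\lambda^{-1/\beta})$, and so

$$\varepsilon_n=O\big((\log n/n)^{r\beta/(2r\beta+1)}\big).$$

The prior depends on none of $n$, $r$ and $\beta$. For $r=1/2$ this is, up to the logarithm, the minimax rate for an RKHS with such eigenvalues (Caponnetto and De Vito, 2007).

On the class to which Theorem 7 matches the prior, there is no logarithm. Write $N(\mathcal F,\varepsilon)$ for the covering number of $\mathcal F$.

**Theorem 16** *Let $1\le\alpha\le2$ and $p=\alpha/(\alpha-1)$. Let $K$ be a bounded kernel in $L^2(\rho)$, and put $\mathcal F_p=\{\mathcal L_K\gamma:\|\gamma\|_p\le1\}$. Suppose that $\log N(\mathcal F_p,\varepsilon)=O(\varepsilon^{-1/m})$ for some $m>1/2$. Then the $\alpha$-stable kernel model, multiplied by an independent scale uniform on $[0,1]$, learns $f_0$ at rate $n^{-m/(2m+1)}$, uniformly over $\mathcal F_p$. For the Cauchy model the random scale can be omitted.*

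In regression this rate is minimax whenever $\mathcal F_p$ is uniformly bounded and its entropy has exactly the stated order (Yang and Barron, 1999).

## 6. Discussion

A type G Lévy prior determines a convex penalty $\int\psi^*(\gamma)\,d\mu$ and a function space $\mathcal L_K[L^{\psi^*}]$. In lower bounds for prior mass, these play the roles that the squared RKHS norm and the RKHS play for a Gaussian prior. The results have four limits.

1. **The ordinary posterior.** We control its time-averaged predictions. We do not prove that it contracts, which would require a further argument such as the construction of tests.
2. **Individual kernels.** Theorem 7 and Example 2 establish optimality over all kernels. A particular kernel may make further shifts cheap. For symmetric gamma priors only such kernel-specific results are possible.
3. **Other random measures.** The proof uses conditional Gaussianity, so Dirichlet priors are not covered. We do not know whether Theorem 5 holds for every symmetric infinitely divisible law.
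4. **The logarithm.** We have not determined when the logarithm in Corollary 15 is needed.

## Appendix A. Proofs

### A.1 Two Lemmas

We use the functional Santaló inequality (Ball, 1986; Artstein-Avidan et al., 2004): if $F$ is even and convex on $\mathbb R^M$, with Legendre transform $F^*$ and $0<\int e^{-F}<\infty$, then $\int e^{-F}\int e^{-F^*}\le(2\pi)^M$.

**Lemma 17** *Let $Y$ be a centered Gaussian vector in $\mathcal E$ with $\mathbb E\,e^{-\|Y\|}\ge e^{-w}$, where $w\ge1$. For the seminorm $(\mathbb E\,\xi(Y)^2)^{1/2}$, the ball $B^*$ has a $4\sqrt w$-net with at most $e^{2w}$ points.*

**Proof** Otherwise there are $M=\lfloor e^{2w}\rfloor+1$ points $\xi_i\in B^*$ at mutual distances greater than $4\sqrt w$. Represent $(\xi_i(Y))_i$ as $(\langle t_i,g\rangle)_i$ with $g$ standard normal in $\mathbb R^M$, so that $|t_i-t_j|>4\sqrt w$. Put

$$F(x)=\tfrac12|x|^2+\max_i|\langle t_i,x\rangle|.$$

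Then $\int e^{-F}\ge(2\pi)^{M/2}e^{-w}$, and $F^*(y)\le\frac12|y-t_i|^2$ for every $i$. The Santaló inequality gives

$$(2\pi)^{-M/2}\int\max_ie^{-|y-t_i|^2/2}\,dy\le e^w.$$

The left side is the sum over $i$ of the probability that $t_i$ is the point nearest to $t_i+g$. A given $t_j$ is nearer with probability at most $\mathbb P(g_1\ge2\sqrt w)\le\frac12e^{-2w}$, so each summand is at least $1/2$. Hence $e^{2w}<M\le2e^w$, which is impossible for $w\ge1$. ∎

Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz with $\chi(0)=0$, and put

$$N_\eta(\xi)=\sum_j\chi(\xi(v_j))^2,\qquad\Lambda(\xi)=\mathbb E\,N_\eta(\xi).$$

Each term is at most $1\wedge(s_j\sup_u\|K_u\|^2)$ for $\xi\in B^*$. By dominated convergence, both functions are finite and continuous on the weak-$*$ compact metrizable set $B^*$.

**Lemma 18** *Let $k\ge1$ and $\Pi(kB)\ge e^{1-k}$. With probability at least $e^{-2k}$, both $\Pi_S(kB)\ge e^{-k}$ and*

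$$\xi\in B^*,\quad N_\eta(\xi)<k\quad\Longrightarrow\quad\Lambda(\xi)\le3200k. \tag{5}$$

**Proof** Let $\mathcal G$ be the event $\Pi_S(kB)\ge e^{-k}$. Then $\mathbb P(\mathcal G)\ge e^{1-k}-e^{-k}\ge e^{-k}$. Let $\mathcal B$ be the event that (5) fails. By continuity, a failure is witnessed in a fixed countable dense set $D\subset B^*$.

Let $\eta'$ be an independent copy of $\eta$. Let $\mathcal A$ be the event that both $\eta$ and $\eta'$ lie in $\mathcal G$ and that some $\xi\in D$ satisfies $N_\eta(\xi)<k$ and $N_{\eta'}(\xi)>784k$. We bound $\mathbb P(\mathcal A)$ from both sides.

*Lower bound.* Since $1-e^{-z}\ge z/2$ on $[0,1]$, the Poisson Laplace functional gives $\mathbb E\,e^{-N_{\eta'}(\xi)}\le e^{-\Lambda(\xi)/2}$. For a fixed $\xi$ with $\Lambda(\xi)>3200k$, therefore,

$$\mathbb P\big(N_{\eta'}(\xi)\le784k\big)\le e^{784k-1600k}\le\tfrac12e^{-k}.$$

Given $\eta\in\mathcal G\cap\mathcal B$, apply this to the first witness in an enumeration of $D$. Since $\mathbb P(\eta'\in\mathcal G)\ge e^{-k}$,

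$$\mathbb P(\mathcal A)\ge\tfrac12e^{-k}\,\mathbb P(\mathcal G\cap\mathcal B).$$

*Upper bound.* Let $\zeta$ be the superposition of $\eta$ and $\eta'$, with multiplicities. Put $|\xi|_\zeta^2=\sum\xi(v)^2$, the sum being over the vectors $v=\sqrt s\,K_u$ with $(s,u)\in\zeta$. Given $\zeta$, its points are assigned to $\eta$ or $\eta'$ by independent fair coins.

On $\mathcal A$, the Gaussian measure $\Pi_S*\Pi_{S'}$ gives $2kB$ mass at least $e^{-2k}$, so Lemma 17 applies to it with $w=4k$. Its variances dominate $|\xi|_\zeta^2$. Thus $\mathcal A$ can occur only if $B^*$ has an $8\sqrt k$-net for $|\cdot|_\zeta$ with at most $e^{8k}$ points. This is a property of $\zeta$ alone. Fix such a $\zeta$ and such a net before tossing the coins.

Both $\sqrt{N_\eta}$ and $\sqrt{N_\zeta}$ are 1-Lipschitz for $|\cdot|_\zeta$, and $N_\zeta\ge N_{\eta'}$. On $\mathcal A$, some net point $\xi_0$ therefore satisfies

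$$N_\eta(\xi_0)\le(1+8)^2k=81k,\qquad N_\zeta(\xi_0)\ge(28-8)^2k=400k.$$

Consider a net point with $N_\zeta(\xi_0)\ge400k$, and let $z_i\in[0,1]$ be the terms of this sum. Then

$$\mathbb P\big(N_\eta(\xi_0)\le81k\mid\zeta\big)\le e^{81k}\prod_i\frac{1+e^{-z_i}}2\le e^{81k}\prod_i\Big(1-\frac{z_i}4\Big)\le e^{-19k}.$$

A union bound over the net gives $\mathbb P(\mathcal A)\le e^{-11k}$.

The two bounds yield $\mathbb P(\mathcal G\cap\mathcal B)\le2e^{-10k}$. Hence $\mathbb P(\mathcal G\setminus\mathcal B)\ge e^{-k}-2e^{-10k}\ge e^{-2k}$. ∎

### A.2 Proof for Proposition 4 and Theorem 5

Multiplying the norm by $k/\varepsilon$ changes neither $\Psi^*$ nor $H_S$, so we may assume $\varepsilon=k$. Apply Lemma 18 with $\chi(t)=1\wedge|t|$. For this choice,

$$N_\eta(\xi)\le|\xi|_S^2,\qquad\Psi(\xi)\le\tfrac12|\xi|_S^2+\Lambda(\xi).$$

The second inequality uses $b\mu\le S$ and $1-e^{-z/2}\le1\wedge z$.

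Work on the event of the lemma, and let $\Psi^*(h)\le k$. Every $\xi\in B^*$ with $|\xi|_S^2<k$ satisfies

$$\xi(h)\le\Psi^*(h)+\Psi(\xi)\le3202k.$$

Dividing an arbitrary $\xi\neq0$ by $\|\xi\|+|\xi|_S/\sqrt k$, we obtain

$$\xi(h)\le C_0\big(k\|\xi\|+\sqrt k\,|\xi|_S\big)\qquad\text{for all }\xi\in\mathcal E^*.$$

By (G3), the right side is the support function of the closed convex set $C_0(kB+\sqrt kH_S)$. The Hahn–Banach theorem proves Proposition 4.

On the same event, $ah$ lies within $aC_0\varepsilon$ of an element of $aC_0\sqrt kH_S$. By (G2),

$$\Pi_S\big(\|f-ah\|\le(1+aC_0)\varepsilon\big)\ge\exp\{-k-a^2C_0^2k/2\}.$$

Multiplying by the probability bound $e^{-2k}$ proves Theorem 5. ∎

### A.3 Proof for Theorem 7

Let $\gamma\in L^{\psi^*}(\mu)$. As $\psi^*$ is convex and vanishes at $0$, there is $c\in(0,1]$ with $\int\psi^*(c\gamma)\,d\mu\le1$. Theorem 5 with $h=c\,\mathcal L_K\gamma$, $a=1/c$ and $k=1+\varphi(\varepsilon)$ gives (3).

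Conversely, let $\gamma$ be admissible with constant $A$. Take a continuous $v\ne0$ with $\int\psi(v)\,d\mu<1/4$, and let $K(x,u)=v(x)v(u)$. Then $f=Yv$ and $\mathcal L_K\gamma=y_0v$, where $Y=\int v\,dZ$ and $y_0=\int v\,d\gamma$. Since $\psi(t)$ increases with $|t|$, the truncation inequality gives

$$\mathbb P(|Y|>2)\le\int_{-1}^1\big(1-\mathbb E\,e^{itY}\big)\,dt\le2\int\psi(v)\,d\mu\le\tfrac12.$$

So $\varphi(2\|v\|_\infty)\le1$, and (3) yields $\mathbb P(|Y-y_0|\le2A)\ge e^{-2A}$.

The variable $Y$ is a scale mixture of centered normals. On $(0,\infty)$ it has a non-increasing density, which is at most $1/(2y)$ at $y$. If $|y_0|>2A$, the last probability is therefore at most $2A/(|y_0|-2A)$. With $A'=2A(1+e^{2A})$ we conclude that

$$\int\psi(v)\,d\mu<\tfrac14\quad\Longrightarrow\quad\Big|\int v\,d\gamma\Big|\le A'. \tag{6}$$

Lusin's theorem for $\mu+|\gamma|$ extends (6) to bounded Borel $v$. Taking large multiples of indicators of $\mu$-null sets shows that $\gamma$ has a density, again written $\gamma$.

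Now let $v$ be any bounded Borel function and put $I=\int\psi(v)\,d\mu$. As $\mu$ is non-atomic, $\mathcal X$ splits into $\lfloor4I\rfloor+1$ sets, each carrying less than $1/4$ of this integral. Applying (6) on each set gives $\int v\gamma\,d\mu\le A'(4I+1)$. With $c=1/(4A')$ this reads

$$\int\big(c\gamma v-\psi(v)\big)\,d\mu\le\tfrac14.$$

Enumerate the rationals starting with $0$, and let $v(u)$ maximize the integrand among the first $N$ of them. Monotone convergence as $N\to\infty$ gives $\int\psi^*(c\gamma)\,d\mu\le1/4$. ∎

### A.4 Proof for Theorem 8

**Lemma 19** *Let $k\ge1$ and $\mathbb P(\|\sum_jg_jv_j\|\le k)\ge e^{-k}$, with the $v_j$ fixed. Let $c$ be finitely supported with $|c|_\infty\le1$ and $|c|_1\le k$. There is a sequence $c'$ with at most $32k$ nonzero entries such that $|c'|_\infty\le C$ and $\|\sum_j(c_j-c_j')v_j\|\le Ck$, where $C$ is numerical.*

**Proof** We describe one step for a sequence $c$ with $N>32k$ nonzero entries and $|c|_1=\ell$. Let $J$ index the $\lceil N/2\rceil$ nonzero entries of smallest modulus. Then $\omega=\max_J|c_j|\le2\ell/N$. Define the symmetric convex set

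$$Q=\Big\{x\in\mathbb R^J:\ \Big\|\sum_Jx_jc_jv_j\Big\|\le k\omega,\quad\Big|\sum_Jx_j|c_j|\Big|\le\omega\sqrt{6kN}\Big\}.$$

By (G1) and the normal tail bound, $Q$ has standard Gaussian measure at least $e^{-k}-2e^{-3k}\ge e^{-2k}$. By (G2) and $|J|\ge16k$, each translate $Q+\sigma/2$ with $\sigma\in\{-1,1\}^J$ has measure at least $e^{-|J|/8-2k}\ge e^{-|J|/4}$. Some point therefore belongs to at least $2^{|J|}e^{-|J|/4}$ of these translates.

By Hoeffding's inequality, a Hamming ball of radius $|J|/10$ contains at most $2^{|J|}e^{-0.32|J|}$ sign vectors. So two intersecting translates have sign vectors $\sigma,\sigma'$ that differ in more than $|J|/10$ places. The vector $x=(\sigma-\sigma')/2$ lies in $2Q$ and has entries in $\{0,\pm1\}$. After a change of sign, at least $N/40$ of its entries equal $-1$.

Replace $c_j$ by $c_j(1+x_j)$ for $j\in J$. This has four effects.

- The support shrinks to at most $39N/40$.
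- The vector $\sum c_jv_j$ moves by at most $4k\ell/N$.
- The norm $\ell$ is multiplied by at most $1+10\sqrt{k/N}$.
- Every altered entry has modulus at most $4\ell/N$.

Repeat until $N\le32k$. The values of $N$ at which a step is taken exceed $32k$ and decrease geometrically. Hence the sums of $\sqrt{k/N}$ and of $k/N$ over all steps are bounded by numerical constants. It follows that $\ell\le Ck$ throughout, and both conclusions follow. ∎

To prove the theorem, round $k$ up to an integer and normalize the norm so that $\varepsilon=k$. Here $b=0$ and $\nu(ds)$ is proportional to $s^{-1-\alpha/2}ds$. Apply Lemma 18 with $\chi(t)=1\wedge(|t|-1)_+$. A change of variables in $s$ shows that $\Lambda=c_\alpha\Psi$ with $c_\alpha>0$.

Fix $\eta$ in the event of that lemma. Let $M(\xi)$ be the sum of the $k$ largest numbers $|\xi(v_j)|$. If $\xi\in B^*$ and $M(\xi)\le k$, then fewer than $k$ of these numbers exceed $1$. Hence $N_\eta(\xi)<k$, and so $\xi(h)\le C_1k$ with $C_1=1+3200/c_\alpha$. By homogeneity,

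$$\xi(h)\le C_1\big(k\|\xi\|+M(\xi)\big)\qquad\text{for all }\xi.$$

The function $M$ is the support function of

$$V=\Big\{\sum_jc_jv_j:\ c\text{ finitely supported},\ |c|_\infty\le1,\ |c|_1\le k\Big\}.$$

So $h$ lies in the closure of $C_1(kB+V)$. By Lemma 19, $h$ is within $Ck$ of a vector $h'=\sum c_j'v_j$ having at most $32k$ terms and $|c'|_2^2\le Ck$.

Retain each point of the Poisson process independently with probability $a^{-\alpha}$. Unconditionally, the sum of $g_jv_j$ over the retained points has characteristic functional $e^{-a^{-\alpha}\Psi}$, so it is distributed as $f/a$.

For the fixed $\eta$, the support of $c'$ is retained with probability at least $a^{-32\alpha k}$. In that case $h'$ has squared norm at most $Ck$ in the RKHS of the thinned Gaussian sum. By (G1) and (G2), this sum falls in $h'+kB$ with probability at least $e^{-Ck}$. Altogether,

$$\Pi\big(\|f/a-h\|\le Ck\big)\ge e^{-2k}\,a^{-32\alpha k}\,e^{-Ck}.\qquad∎$$

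### A.5 Proof for Proposition 9

Average the identity $\mathbb E\,e^{it\langle y,f\rangle}=\exp\{-t^\alpha\int|\langle y,K_u\rangle|^\alpha\,\mu(du)\}$ over $y=\sum_{i\le N}g_ie_i$, and let $N\to\infty$. This gives

$$\mathbb E\,e^{-t^2\|f\|^2/2}=\mathbb E\,e^{-t^\alpha\|G\|_\alpha^\alpha}.$$

For $t=k^{1/\alpha}/\delta$ the right side is at least $e^{-2k}$. Hence $\Pi(\|f\|\le3\sqrt k/t)\ge e^{-2k}-e^{-9k/2}\ge e^{-3k}$. ∎

### A.6 Proof for Theorem 10

Spectral truncation controls a density in $L^2$, whereas Theorem 8 needs control in $L^p$. We bridge the gap by reweighting the kernel. Write $d=d(\lambda)$ and $R=\lambda^{r-1}$.

*Approximation.* For $f_0=\sum\lambda_j^rc_je_j$, put $\gamma=\sum_{\lambda_j\ge\lambda}\lambda_j^{r-1}c_je_j$. Then

$$\|\mathcal L_K\gamma-f_0\|_2\le\lambda^r,\qquad\|\gamma\|_2\le R,\qquad\|\gamma\|_\infty\le\kappa\|\gamma\|_{\mathcal H_K}\le\kappa\lambda^{-1/2}R.$$

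*Splitting the prior.* Let $w=|\gamma/R|^{(2-\alpha)/\alpha}$ and $D=\max(1,\kappa\lambda^{-1/2})$, so that $w\le D$. Let $f_1$ and $f_2$ be independent stable kernel models with kernels

$$w(u)K_u\qquad\text{and}\qquad\big(1-w(u)^\alpha/D^\alpha\big)^{1/\alpha}K_u.$$

Comparing characteristic functionals shows that $f$ has the law of $f_1/D+f_2$.

*Centered balls.* For the kernel $K$ we have $G=\sum\lambda_jg_je_j$, so $\mathbb E\,e^{-\|G\|_2^2/(2\lambda^2)}=e^{-(d-1)/2}$. Therefore

$$\mathbb P\big(\|G\|_2\le2\lambda\sqrt d\big)\ge e^{-(d-1)/2}-e^{-2d}\ge e^{-d}.$$

Since $\int w^{2\alpha/(2-\alpha)}d\mu\le1$, Hölder's inequality gives $\|wG\|_\alpha\le\|G\|_2$. The same bound holds for the weight of $f_2$, which is at most $1$. By Proposition 9, with $\varepsilon=6\lambda d^{1/p}$,

$$\mathbb P(\|f_i\|_2\le\varepsilon)\ge e^{-3d},\qquad i=1,2. \tag{7}$$

*The shift.* The kernel of $f_1$ maps $\tilde\gamma=R\,\mathrm{sign}(\gamma)\,|\gamma/R|^{2/p}$ to $\mathcal L_K\gamma$, because $w\tilde\gamma=\gamma$. Moreover $\|\tilde\gamma\|_p\le R$. Put $\tau=\max(1,Rd^{-1/p})$, so that $\|\tilde\gamma/\tau\|_p\le d^{1/p}$. Apply Theorem 8 to $f_1$ with $k=4d$, $h=\mathcal L_K\gamma/\tau$ and $a=\tau D$:

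$$\mathbb P\big(\|f_1/D-\mathcal L_K\gamma\|_2\le C\tau\varepsilon\big)\ge e^{-Cd\log(2\tau D)}. \tag{8}$$

As $\log(1+x^2)\le x$ for $x\ge0$ and $\sum\lambda_j\le\kappa^2$, we have $d\le(1+\kappa^2)/\lambda$. Since $p\ge2$ and $r\le1/2$,

$$\tau\varepsilon=6\max(\lambda d^{1/p},\lambda^r)\le C\lambda^r.$$

Also $\tau\le1/\lambda$, so $\log(2\tau D)\le C\log(2/\lambda)$. Multiplying (8) by (7) for $f_2$ and using the triangle inequality completes the proof. ∎

### A.7 Proof for Proposition 13

In regression, $\mathrm{KL}(P_{f_0},P_f)=\|f-f_0\|^2/(2\sigma^2)$. The same expression with $\sigma=1$ is an upper bound in the probit model, by data processing. Let $\ell_n(f)$ be the log-likelihood ratio against $f_0$. Restricting the integral to the ball in the hypothesis and applying Jensen's inequality gives

$$-\mathbb E\log\int e^{\theta\ell_n}\,d\Pi\le Cn\varepsilon_n^2,\qquad0<\theta\le1. \tag{9}$$

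For $\theta=1$, the left side equals $\sum_{i<n}\mathbb E\,\mathrm{KL}(P_{f_0},\hat P_i)$ by the chain rule.

For $\theta<1$, put $\Delta(f)=-\log\int p_f^\theta p_{f_0}^{1-\theta}$. Then $\Delta(f)\ge\min(\theta,1-\theta)\,d_H^2(P_f,P_{f_0})$ and $\mathbb E\int e^{\theta\ell_n+n\Delta}\,d\Pi=1$. By Jensen's inequality,

$$n\int\Delta\,d\Pi_{n,\theta}\le\log\int e^{\theta\ell_n+n\Delta}\,d\Pi-\log\int e^{\theta\ell_n}\,d\Pi.$$

The first term on the right has nonpositive expectation, and (9) bounds the expectation of the second. ∎

### A.8 Proof for Theorem 16

We use two published results.

- If $T$ is an operator from a Hilbert space to a Banach space and the image of the unit ball under $T^*$ has metric entropy $O(\varepsilon^{-1/m})$, then so does the image of the unit ball under $T$ (Artstein et al., 2004).
- If the RKHS unit ball of a Gaussian vector has metric entropy $O(\varepsilon^{-1/m})$ with $m>1/2$, then its small ball exponent is $O(\delta^{-2/(2m-1)})$ (Li and Linde, 1999).

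Define $T:L^2(\rho)\to L^\alpha(\mu)$ by $(Ty)(u)=\langle y,K_u\rangle$. Its adjoint is $\mathcal L_K$ on $L^p(\mu)$, and it maps the unit ball onto the RKHS unit ball of $G$. The two results give $\mathbb P(\|G\|_\alpha\le Ck^{1/2-m})\ge e^{-k}$ for all $k\ge1$. By Proposition 9, $\varphi(Ck^{1/p-m})\le3k$.

For $f_0\in\mathcal F_p$ we have $\Psi^*(k^{1/p}f_0)\le k$. Theorem 5, with $4k$ in place of $k$, yields

$$\Pi\big(\|k^{-1/p}f-f_0\|\le Ck^{-m}\big)\ge e^{-Ck}.$$

The random scale falls in $[(1-k^{-m})k^{-1/p},\,k^{-1/p}]$ with probability $k^{-m-1/p}\ge e^{-Ck}$. Using it in place of $k^{-1/p}$ adds at most $k^{-m}\|f_0\|$ to the error. When $p=\infty$ we have $k^{-1/p}=1$, and no scale is needed. Take $k=n^{1/(2m+1)}$ and apply Proposition 13. ∎
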